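# PAC-Bayesian Bounds Whose Prior Depends on the Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

The prior of a PAC-Bayesian bound, like the approximating sets of a chaining bound, works best when it is adapted to the output of the algorithm, which is unknown when the prior is chosen. We study what happens when the prior is an arbitrary, prescribed function of that output. For bounded losses with a curvature property, such as the square loss on a convex class, we construct an estimator that satisfies the fast-rate PAC-Bayesian oracle inequality with respect to *its own* prior, up to logarithmic factors. For distributions with density at most $B$ relative to a known measure, we deduce a chaining bound whose metric, partitions, priors and reference function are all built from the estimated distribution. The sample size is divided by a factor of order $\log^3 n\,\log(nB)$, and no virtual sample appears. The estimators are not computationally efficient.

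We also prove that the dependence on $B$ cannot be removed. On a very large finite space, a deterministic analyst who knows nothing about the distribution defeats every mechanism with $O(n^2)$ adaptive queries. This holds even if the mechanism knows the analyst and has unlimited computing power.

**Keywords:** statistical learning theory, PAC-Bayes theorems, data-dependent priors, chaining, adaptive data analysis

## 1. Introduction

Since the work of McAllester (1999), many refinements of the union bound have been expressed through a prior distribution on a class of functions. Audibert and Bousquet (2007) combined this approach with generic chaining. Their inequality accounts at once for the geometry of the class, the variance of its elements and the randomization of the estimator. To use it, one chooses a reference function, a sequence of partitions and a sequence of priors.

They point out two difficulties with these choices. A good prior has to anticipate the output of the algorithm. Good partitions depend on the unknown distribution, and their theorem accommodates this through a virtual sample, which makes the inductive bound unobservable. They ask for an empirical bound and for a way to construct the approximating sets.

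Both difficulties come from the same circularity. Once an estimate is available, it is usually clear which prior and which partitions suit it. But using them produces a new estimate, which calls for new priors and partitions. Our goal is to find out whether this circle can be closed: given a rule that attaches a prior to every possible estimate, can one return an estimate for which the bound holds with the prior attached to it?

We obtain three results.

1. For a bounded regret class with a curvature property, the answer is yes, for every rule and every distribution, at a polylogarithmic cost in $n$ (Theorem 2). The rule need not be continuous or stable.
2. For distributions with density at most $B$ relative to a known measure, the priors may be any function of the estimated distribution (Theorem 3). This gives an observable chaining bound, centered at that estimate instead of the empirical measure.
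3. Without a restriction on the distribution, the second statement is false for every estimator. We deduce this from a lower bound of order $\sqrt k$ on the number of observations needed to answer $k$ adaptive queries of a known analyst, on a sufficiently large finite space (Theorem 4).

The first result lowers the sample complexity of outcome indistinguishability, for finitely many tests with access to the predictor, to the optimal order $\varepsilon^{-2}$ up to logarithms. The third answers the question, raised by Elder (2016) and by Nissim et al. (2023), of whether adaptive data analysis remains hard when the analyst has no information that the mechanism lacks.

Section 2 fixes the notation and reviews earlier work. Section 3 states the results and Section 4 draws their consequences. The main proofs are in Appendix A.

## 2. A Survey of Previous Results

### 2.1 Notation

**Random variables and distributions.** The observations $Z_1,\dots,Z_n$ are independent with law $P$ on $\mathcal Z$, and $P_n$ is their empirical measure. We write $Pf$ for the expectation of $f$. Estimators may be randomized, and probabilities include their internal randomness. Given a probability measure $\nu$ and $B\ge1$, we put

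$$\mathcal P_B=\{P:\ P\ll\nu,\ dP/d\nu\le B\}.$$

**Regret classes.** A regret class $\mathcal F$ is a family of functions from $\mathcal Z$ to $[0,1]$. Its elements may carry a description, such as a parameter or a program, so that the same function may occur several times. Spaces are standard Borel, evaluation is jointly measurable, and all maps and kernels are measurable.

**Measures on the class.** For probability measures $\rho,\pi$ on $\mathcal F$, $K(\rho,\pi)$ is the Kullback-Leibler divergence, and $\rho Pf$ is the average of $Pf$ under $\rho$. A *prior kernel* attaches a probability measure $\pi_f$ on $\mathcal F$ to each $f\in\mathcal F$.

**Chains.** A *chain* consists of a reference function $f_0$, priors $(\pi^{(j)})_{j\ge1}$, and maps $p_j:\mathcal F\to\mathcal F$ with $p_0\equiv f_0$ and $p_{j-1}\circ p_j=p_{j-1}$. Nested partitions with a representative in each cell give such maps. We write $[\rho]_j$ for the image of $\rho$ under $p_j$.

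**Other notation.** Throughout, $n\ge3$, $0<\beta\le1/2$ and

$$L=\log(\beta^{-1}\log n).$$

The letter $C$ denotes universal constants, which may change between occurrences.

### 2.2 The Setting

Rates of order $1/n$ require some curvature. We use the following form.

**Definition 1** *A regret class is $\kappa$-curved, where $0<\kappa\le1$, if there is a map $\operatorname{mid}:\mathcal F^2\to\mathcal F$ such that, pointwise on $\mathcal Z$,*

$$\operatorname{mid}(f,g)\le\frac{f+g}{2}-\kappa(f-g)^2. \tag{1}$$

Consider the square loss $(y-g(x))^2$, with $y\in[0,1]$ and $g$ in a convex class of $[0,1]$-valued predictors. Averaging two predictors gives (1) with $\kappa=1/16$.

We also need a model of adaptive queries. An *analyst* is a deterministic rule that chooses $k$ functions $h_1,\dots,h_k:\mathcal Z\to[-1,1]$, where $h_i$ depends on the previous answers $a_1,\dots,a_{i-1}\in[-1,1]$. A *mechanism* produces the answers from the sample. They are *$\varepsilon$-accurate* if $|a_i-Ph_i|\le\varepsilon$ for all $i$.

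The mechanism is allowed to know the analyst. It may therefore examine all future queries and choose all its answers at once.

### 2.3 Previous Bounds

**Virtual samples.** Apart from terms involving an iterated logarithm, Theorem 3 of Audibert and Bousquet (2007) has the form

$$\rho(P-P_n)(f-f_0)\le\frac C{\sqrt n}\sum_{j\ge1}\sqrt{\mathbb E'K_j\;\mathbb E'\rho d_j^2}. \tag{2}$$

Here $K_j$ is $K([\rho]_j,[\pi^{(j)}]_j)$ plus a confidence term, and $d_j$ is the distance between $p_j(f)$ and $p_{j-1}(f)$ on a double sample. The chain may depend on the double sample in an almost exchangeable way, and $\mathbb E'$ integrates out the unobserved half. More recent chaining estimators, such as that of Bartl and Mendelson (2025), are instead given a functional comparable to the true $L_2$ distance.

**Localized and stable priors.** Catoni (2007) uses Gibbs priors defined by the true risk and bounds the resulting divergences empirically. Dziugaite and Roy (2018) and Rivasplata et al. (2020) allow priors that depend on the sample in a private or stable manner. These arguments use the particular form of the dependence.

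**Sample splitting.** An arbitrary prior can be learned on one part of the sample and used on the rest (Ambroladze et al., 2006). This suffices to certify the risk of a predictor. The prior, however, is attached to a preliminary estimate and not to the final one.

**Iterated correction.** In outcome indistinguishability (Dwork et al., 2021), a predictor must pass $M$ tests that may inspect the predictor itself. Correcting one failed test at a time takes $O(\varepsilon^{-2})$ steps. With fresh data at each step, the sample size is of order $\varepsilon^{-4}\log M$, up to logarithms. Reusing the data by the methods of Bassily et al. (2016) lowers the exponent from 4 to 3. Hu et al. (2022) study tests with no access to the predictor. Online methods (see Farina and Perdomo, 2026) give guarantees averaged over a sequence of predictors.

**Adaptive queries.** Following Dwork et al. (2015), Bassily et al. (2016) showed that about $\sqrt k/\varepsilon^2$ observations suffice to answer $k$ adaptive queries, up to logarithms. Hardt and Ullman (2014) proved a polynomial lower bound, and Steinke and Ullman (2015) obtained the order $\sqrt k$. In these lower bounds the analyst holds secret information that the mechanism lacks.

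Elder (2016) removed this advantage by drawing $P$ from a commonly known prior. He proved a lower bound of roughly $k^{1/4}$ for a family of mechanisms. Nissim et al. (2023) proved hardness against polynomial-time mechanisms under public-key assumptions. They also showed that, without the advantage, attacks of the previously known form imply key agreement. To our knowledge, it remained possible that a number of observations logarithmic in $k$ suffices for an unrestricted mechanism.

## 3. Main Results

The first theorem is an oracle inequality in which the prior is the one attached to the output.

**Theorem 2 (Prior depending on the estimator)** *Let $\mathcal F$ be a $\kappa$-curved regret class and let $(\pi_f)$ be any prior kernel. There is an estimator $\hat f\in\mathcal F$ such that, for every $P$, with probability at least $1-\beta$, every distribution $\rho$ on $\mathcal F$ satisfies*

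$$P\hat f\le\rho Pf+\frac{C\log^3n}{\kappa n}\Big[K(\rho,\pi_{\hat f})+L\Big]. \tag{3}$$

The second theorem needs no curvature. It applies to arbitrary bounded functions, provided that their expectations are computed under a suitable estimate of $P$.

**Theorem 3 (Prior depending on the estimated distribution)** *There is a universal constant $C_0\ge1$ with the following property. Fix $\nu$ and $B$, and put*

$$n_B=\frac{n}{C_0\log^3n\,\log(nB)}.$$

*To each $Q\in\mathcal P_B$ attach any prior $\pi_Q$ on bounded functions $h:\mathcal Z\to\mathbb R$. There is an estimator $\hat P\in\mathcal P_B$ such that, for every $P\in\mathcal P_B$, with probability at least $1-\beta$, every $\rho$ satisfies*

$$\rho\big[Ph-\log\hat Pe^h\big]\le\frac{K(\rho,\pi_{\hat P})+L}{n_B}. \tag{4}$$

The last theorem shows that a restriction on $P$ is needed.

**Theorem 4 (Lower bound for a known analyst)** *There are universal constants $\varepsilon_0>0$ and $C$ such that, for every $n$, one can find*

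- *a finite space $\mathcal Z$ with $\log\log|\mathcal Z|\le Cn^2$,*
- *a deterministic analyst asking at most $Cn^2$ queries,*
- *a probability measure $\Lambda$ on the distributions on $\mathcal Z$,*

*with the following property. If $P$ is drawn from $\Lambda$, every mechanism that receives $n$ observations from $P$ is $\varepsilon_0$-accurate with probability at most $1/10$. The mechanism may know both $\Lambda$ and the analyst.*

**Remark 1** When $\pi_f$ does not depend on $f$, (3) is the usual fast-rate aggregation bound with additional logarithms. For the square loss, the order $(\log M)/n$ is optimal for $M$ functions (Tsybakov, 2003). Only the logarithmic factors in (3) can therefore be improved in general.

**Remark 2** One may let $\pi_f$ be the law of the output of any randomized procedure that tries to improve $f$ without new data. Take $\rho$ to be $\pi_{\hat f}$ conditioned on lowering the risk by at least $x$. Then (3) shows that the procedure achieves this with probability at most $\exp\{L-\kappa nx/(C\log^3n)\}$.

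**Remark 3** In classification with a known distribution of the inputs, Theorem 3 applies with $B$ equal to the number of labels, whatever the input space. This includes inputs sampled with replacement from a known pool. On a finite space it applies to all distributions, with $B=|\mathcal Z|$.

**Remark 4** The rule that assigns the priors is fixed in advance, and the estimator is designed for that rule. Standard estimators do not have this property. For instance, if $P$ has no atoms, the rule that tests the atoms of the estimate defeats $P_n$ for every $n$.

## 4. Discussion

We repeatedly use the following consequence of $e^x\le1+x+x^2$ on $[-1,1]$. If $|h|\le1$ and $|s|\le1$, then for every distribution $Q$,

$$\log Qe^{sh}\le sQh+s^2Qh^2. \tag{5}$$

### 4.1 Chaining Bounds

**Corollary 5** *Let $\mathcal F$ be any regret class, and attach a chain to each $Q\in\mathcal P_B$. There is an estimator $\hat P$ such that, for every $P\in\mathcal P_B$, with probability at least $1-\beta$, the chain attached to $\hat P$ satisfies, for all $J\ge1$ and all $\rho$,*

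$$\big|\rho(P-\hat P)(f-f_0)\big|\le C\sum_{j=1}^J\left(\sqrt{\frac{K_j\,\rho d_j^2}{n_B}}+\frac{K_j}{n_B}\right)+B\,\rho\nu|f-p_J(f)|,$$

*where*

$$d_j^2=\hat P\big(p_j(f)-p_{j-1}(f)\big)^2,\qquad K_j=K([\rho]_j,[\pi^{(j)}]_j)+\log[j(j+1)]+L.$$

**Proof** Use the chain attached to $Q$ to define $\pi_Q$ as the law of $s(g-p_{j-1}(g))$. Here $j$ has probability $1/[j(j+1)]$, $g$ has law $[\pi^{(j)}]_j$, and $s$ is uniform on $\{\pm2^{-i}:0\le i\le\lceil\log_2n\rceil\}$.

Apply (4) with $j$ and $s$ fixed and $g$ drawn from $[\rho]_j$. By (5), for every positive $s$ in the grid,

$$\big|\rho(P-\hat P)(p_j(f)-p_{j-1}(f))\big|\le s\,\rho d_j^2+\frac{CK_j}{s\,n_B}.$$

The number $\min\{1,(K_j/(n_B\rho d_j^2))^{1/2}\}$ lies in $[n^{-1/2},1]$, so it is within a factor 2 of a grid point. Use that point and sum over $j\le J$. The remainder is bounded as stated because the densities of $P$ and $\hat P$ differ by at most $B$. ■

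Every term on the right is observable. The partitions can be built for the metric of $L_2(\hat P)$, the priors can be Gibbs measures for the risk $\hat Pf$, and $f_0$ can be the minimizer of that risk. Compared with (2), we pay logarithmic factors, the linear terms and a remainder, and we use $\hat P$ in place of $P_n$.

### 4.2 Tests That Inspect the Predictor

In this subsection $Z=(X,Y)$ with $Y\in[0,1]$. No assumption is made on $P$.

**Corollary 6** *To each predictor $g:\mathcal X\to[0,1]$, or to each description of one, attach a set $\mathcal U_g$ of at most $M$ functions $\mathcal X\to[-1,1]$. There is an estimator $\hat g$ such that, for every $P$, with probability at least $1-\beta$,*

$$\max_{u\in\mathcal U_{\hat g}}\big|P[(Y-\hat g(X))u(X)]\big|\le C\sqrt{\frac{\log^3n\,(\log M+L)}{n}}.$$

**Proof** We may assume that the sets $\mathcal U_g$ are nonempty. Let $s^2$ be the last term of (3) when $\kappa=1/16$ and the divergence equals $\log(2M)$. Let $\pi_g$ be uniform on the predictors $g\pm su$, $u\in\mathcal U_g$, clipped to $[0,1]$.

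Clipping does not increase the square loss. Theorem 2 with Dirac masses therefore gives $2s|P[(Y-\hat g)u]|-s^2\le s^2$ for all $u\in\mathcal U_{\hat g}$. ■

For binary outcomes, a distinguisher with acceptance probability $A(x,y;g)$ corresponds to $u(x)=A(x,1;g)-A(x,0;g)$. Thus, against $M$ distinguishers with oracle or code access, a single deterministic predictor with advantage at most $\varepsilon$ can be learned from $\varepsilon^{-2}\log M$ observations, up to logarithms of this quantity and of $1/\beta$. This order is already necessary for fixed tests, since the sign functions on $\log_2M$ points force estimation in $L_1$.

### 4.3 Adaptive Queries

**Corollary 7** *For every analyst asking $k$ queries there is a mechanism which, for every $P\in\mathcal P_B$, is $\varepsilon$-accurate with probability at least $1-\beta$, where*

$$\varepsilon=2\sqrt{\frac{\log(2k)+L}{n_B}}.$$

**Proof** Let $h_1^Q,\dots,h_k^Q$ be the queries asked when each one is answered by its expectation under $Q$. For $0<s\le1$, let $\pi_Q$ be uniform on the functions $\pm sh_i^Q$. Answer every query with $\hat P$. By (4) and (5),

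$$\max_i\big|(P-\hat P)h_i^{\hat P}\big|\le s+\frac{\log(2k)+L}{s\,n_B}. \tag{6}$$

Take $s=\varepsilon/2$. If this exceeds 1, the claim is trivial. ■

With a bounded density, a known analyst is thus no harder to serve than a non-adaptive one, up to logarithms. On unrestricted spaces, Theorem 4 and the upper bound of Bassily et al. (2016) show that the sample complexity at accuracy $\varepsilon_0$ is $\sqrt k$, up to logarithms. This is the same order as for an unknown analyst.

### 4.4 The Role of the Density Bound

**Corollary 8** *For every $n$ there are a finite space and an assignment $Q\mapsto\pi_Q$ with the following property. If an estimator satisfies (4) for all distributions $P$, with $\beta=1/2$ and a number $n'$ in place of $n_B$, then $n'\le C\log n$.*

**Proof** Take the analyst of Theorem 4 and the priors of the preceding proof, with $s=\varepsilon_0/2$. If $n'\ge4(\log(2k)+L)/\varepsilon_0^2$, then (6) gives an $\varepsilon_0$-accurate mechanism with success probability at least $1/2$ for every $P$. This contradicts Theorem 4. Since $k\le Cn^2$, the bound on $n'$ follows. ■

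## 5. Conclusion and Perspectives

For curved bounded losses, the prior of a PAC-Bayesian oracle inequality may be any prescribed function of the estimator, at a polylogarithmic cost. Under a density bound, the same is true of all the ingredients of a chaining bound. Without such a bound, the effective sample size can fall from $n$ to $O(\log n)$.

Three questions remain open. We do not know whether any logarithmic factor is necessary in Theorem 2. Some dependence on $B$ is necessary in Theorem 3, but our example has $B$ doubly exponential in $n^2$, so the factor $\log B$ may be far from optimal. Finally, our estimator performs an exhaustive search, and it would be useful to identify kernels for which it can be computed efficiently.

## Appendix A. Proof of the Main Results

### A.1 Proof of Theorem 2

Suppose first that $P$ is known. Among all sequences of moves drawn from the priors, minimize the final risk plus a multiple of the code length. No continuation of the minimizer can then gain more than it costs. This is the argument of Ekeland (1974), applied to a code for sequences of choices like that of Langford and Blum (2003).

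With empirical risks, the argument leaves an error that grows with the length of the whole sequence. We show that this error is only a fraction of the improvement that was available at the start, so that logarithmically many repetitions remove it.

Variances are controlled by comparison with midpoints, as in the star algorithm of Audibert (2007). The increasing penalties resemble recursive regularization (Allen-Zhu, 2018). Replacing a prior by a list of independent draws is a standard coding device (Harsha et al., 2010). Here the list is selected by the algorithm, which requires the separate argument of Section A.1.4.

#### A.1.1 A Random Tree of Functions

Consider the alphabet with letters $\mathsf D_i$ and $\mathsf M_i$, $i\ge1$. Both letters of index $i$ have length $\log[4i(i+1)]$. The length $\ell(w)$ of a finite word is the sum of the lengths of its letters. Since $e^{-\ell}$ sums to $1/2$ over the alphabet,

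$$\sum_we^{-\ell(w)}=2, \tag{7}$$

where the empty word $\emptyset$ is included. In particular, only finitely many words have length below a given number.

Let $(U_w)$ be independent uniform variables, independent of the sample. Choose a measurable map $\Psi$ such that $\Psi(f,U)$ has law $\pi_f$ when $U$ is uniform. Starting from any $f_\emptyset\in\mathcal F$, define

$$f_{w\mathsf D_i}=\Psi(f_w,U_{w\mathsf D_i}),\qquad f_{w\mathsf M_i}=\operatorname{mid}(f_{w^{-i}},f_w).$$

Here $w^{-i}$ is $w$ with its last $i$ letters deleted, or $\emptyset$ if $w$ has fewer than $i$ letters. The function $f_w$ depends only on the variables $U_v$ indexed by prefixes $v$ of $w$.

If $u$ has $i\ge1$ letters, then $\ell(\mathsf M_i)\le i\log8\le\ell(u)$. Hence the word $u'=u\mathsf M_i$ satisfies

$$f_{wu'}=\operatorname{mid}(f_w,f_{wu}),\qquad\ell(u')\le2\ell(u). \tag{8}$$

For $\lambda>0$, we measure the improvement still available at $w$ by

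$$D_\lambda(w)=\sup_u\{Pf_w-Pf_{wu}-\lambda\ell(u)\}\in[0,1].$$

#### A.1.2 One Round Halves the Available Improvement

**Lemma 9** *Fix the tree and a word $w$. Let $P_m$ be the empirical measure of $m$ fresh observations. Suppose that*

$$0<\alpha\le\frac1{20},\qquad\lambda\ge\frac1{\alpha^2\kappa m},\qquad\lambda'=(1+30\alpha)\lambda,$$

*and let $\hat u$ minimize $P_mf_{wu}+\lambda'\ell(u)$ over all words $u$. For every $t>0$, with probability at least $1-4e^{-t}$,*

$$D_{\lambda'}(w\hat u)\le\tfrac12D_\lambda(w)+3\alpha\lambda t.$$

**Proof** Write

$$D=D_\lambda(w),\quad\Delta_u=P(f_{wu}-f_w),\quad\hat\Delta_u=P_m(f_{wu}-f_w),\quad V_u=P(f_{wu}-f_w)^2.$$

The definition of $D$ gives $\Delta_u\ge-D-\lambda\ell(u)$ for every $u$. Apply this to the word $u'$ of (8), and use (1):

$$-D-2\lambda\ell(u)\le\Delta_{u'}\le\tfrac12\Delta_u-\kappa V_u.$$

It follows that

$$\kappa V_u\le\tfrac12\Delta_u+D+2\lambda\ell(u), \tag{9}$$

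and this also holds for $u=\emptyset$.

Now use (5) with $s=\pm\alpha\kappa$, Markov's inequality and (7). With probability at least $1-4e^{-t}$, for all $u$,

$$|\hat\Delta_u-\Delta_u|\le\alpha\kappa V_u+\frac{\ell(u)+t}{\alpha\kappa m}\le\alpha\Big[\tfrac12\Delta_u+D+3\lambda\ell(u)+\lambda t\Big]. \tag{10}$$

The second inequality uses (9) and the assumption on $\lambda$. We work on this event.

Put $x_u=\Delta_u+\lambda'\ell(u)+D$. Then

$$x_u\ge30\alpha\lambda\ell(u)\ge0,\qquad\tfrac12\Delta_u+D\le\tfrac12(x_u+D).$$

Since $\alpha\le1/20$, (10) implies

$$|\hat\Delta_u-\Delta_u|\le\frac{x_u}8+\frac D{40}+\alpha\lambda t.$$

Let $u_*$ minimize $x_u$, so that $x_{u_*}\le x_\emptyset=D$. Both $u_*$ and $\hat u$ exist, because only words of length at most $1/\lambda'$ can compete with $\emptyset$. Comparing the empirical criterion at $\hat u$ and at $u_*$ gives

$$\tfrac78x_{\hat u}\le\tfrac98x_{u_*}+\frac D{20}+2\alpha\lambda t.$$

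Therefore

$$x_{\hat u}-x_{u_*}\le\frac27D+\frac2{35}D+\frac{16}7\alpha\lambda t\le\frac D2+3\alpha\lambda t.$$

Finally, lengths add under concatenation, so

$$D_{\lambda'}(w\hat u)=\sup_v(x_{\hat u}-x_{\hat uv})\le x_{\hat u}-x_{u_*}.\qquad■$$

#### A.1.3 The Estimator

Set

$$R=\lceil\log_2n\rceil,\quad m=\lfloor n/R\rfloor,\quad\alpha=\frac1{30R},\quad\lambda_r=\Big(1+\frac1R\Big)^r\frac{900R^2}{\kappa m}.$$

Take $R$ disjoint batches of $m$ observations, with empirical measures $P_m^{(1)},\dots,P_m^{(R)}$. Start from $w_0=\emptyset$. In round $r$, let $w_r=w_{r-1}\hat u$, where $\hat u$ minimizes

$$P_m^{(r)}f_{w_{r-1}u}+\lambda_r\ell(u).$$

Ties are broken by a fixed enumeration of the words. The estimator is $\hat f=f_{\hat w}$, where $\hat w=w_R$.

From now on, write $\lambda=\lambda_R$. Since $m\ge n/(2R)$, we have

$$\frac1n\le\lambda\le\frac{C\log^3n}{\kappa n}.$$

Apply Lemma 9 in each round, conditionally on the tree and on the earlier batches, with $t=\log(8R/\beta)$. With probability at least $1-\beta/2$,

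$$D_\lambda(\hat w)\le2^{-R}+6\alpha\lambda t\le C\lambda L. \tag{11}$$

Each round adds a word of length at most $1/\lambda_0$, and each letter has length greater than 2. Thus $\hat w$ always has fewer than $n$ letters, and so it has at most $n$ prefixes.

#### A.1.4 From the Lists to the Priors

Define

$$G(f)=4\lambda\log\int e^{(Pf-Pg)/(4\lambda)}\,\pi_f(dg),\qquad X_w=\sup_i\{Pf_w-Pf_{w\mathsf D_i}-\lambda\ell(\mathsf D_i)\}.$$

Clearly $X_w\le D_\lambda(w)$. Put $s=\log(2n/\beta)$, and call $w$ *unlucky* if

$$G(f_w)>X_w+\lambda\log(512s^2).$$

Let $\mathcal G_w$ be the $\sigma$-field generated by the sample and by the variables $U_v$ for which $v$ is not a strict extension of $w$.

**Lemma 10** *For every word $w$, $\ \mathbb P(w\text{ is unlucky}\mid\mathcal G_w)\le e^{-s}$.*

**Proof** Given $\mathcal G_w$, the function $f=f_w$ is fixed, and the $f_{w\mathsf D_i}$ are independent with law $\pi_f$. Let

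$$Y(g)=Pf-Pg,\qquad q(x)=\pi_f(Y\ge x),\qquad H=\max_{x\in[-1,1]}\{x+2\lambda\log q(x)\}.$$

The maximum is attained because $q$ is upper semicontinuous, and $H\ge-1$. For $y\ge0$ we have $\pi_f(Y\ge H+y)\le e^{-y/(2\lambda)}$. Integrating this tail bound gives $G(f)\le H+4\lambda\log2$.

Let $x$ attain the maximum and put $I=\lceil s/q(x)\rceil\le2s/q(x)$. With probability at least $1-e^{-s}$, one of the first $I$ draws has $Y\ge x$. In that case

$$X_w\ge x-\lambda\log(8I^2)\ge H-\lambda\log(32s^2),$$

and $w$ is not unlucky. ■

A union bound over all words would be too expensive here. The next lemma shows that only the prefixes of the output have to be paid for.

**Lemma 11** *The word $\hat w$ is unlucky with probability at most $\beta/2$.*

**Proof** For a fixed $w$, run the algorithm with all strict extensions of $w$ forbidden. Let $A_w$ be the event that this restricted run returns $w$. Then $A_w\in\mathcal G_w$.

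The restricted and unrestricted runs agree until the latter selects a strict extension of $w$. If it does so, its final output also strictly extends $w$. Hence

$$\{\hat w=w\}\subset A_w\subset\{w\text{ is a prefix of }\hat w\}.$$

By Lemma 10 and the bound on the number of prefixes,

$$\mathbb P(\hat w\text{ unlucky})\le\sum_w\mathbb P(A_w,\ w\text{ unlucky})\le e^{-s}\sum_w\mathbb P(A_w)\le ne^{-s}=\frac\beta2.\qquad■$$

By (11) and Lemma 11, with probability at least $1-\beta$,

$$G(\hat f)\le C\lambda L+\lambda\log(512s^2)\le C\lambda L.$$

The duality formula for the entropy (Lemma 14) gives, for every $\rho$,

$$P\hat f-\rho Pf\le4\lambda K(\rho,\pi_{\hat f})+G(\hat f).$$

This proves Theorem 2. ■

### A.2 Proof of Theorem 3

#### A.2.1 Curvature of the Logarithmic Loss

Let $\mathcal D$ be the convex set of probability densities with respect to $\nu$ that take values in $[1/n,B]$. Put $b=\log(nB)\ge1$, and associate with $q\in\mathcal D$ the function

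$$f_q=b^{-1}\log(B/q)\in[0,1].$$

For $q,q'\in\mathcal D$ and $x=f_q-f_{q'}\in[-1,1]$,

$$\frac{f_q+f_{q'}}2-f_{(q+q')/2}=\frac1b\log\cosh\frac{bx}2\ge\log\cosh\frac x2\ge\frac{x^2}9.$$

The first inequality holds because $\log\cosh$ is convex and vanishes at 0. The second follows from $\log\cosh y\ge y^2/2-y^4/12$. The class $\{f_q\}$ is therefore $1/9$-curved.

#### A.2.2 Turning a Function into a Move

Let $q\in\mathcal D$ be the density of $Q$, and let $h$ be bounded. The density $r=qe^h/Qe^h$ is bounded away from zero. By continuity, there is a smallest $c\ge1$ for which $r^\circ=\min(cr,B)$ is a probability density.

Put $\varphi=(\log(cr/B))_+$. Then $\log(r^\circ/r)=\log c-\varphi$, and $r^\circ=B$ wherever $\varphi>0$. For $P\in\mathcal P_B$ we thus have $P\varphi\le\nu(r^\circ\varphi)$, so that

$$P\log\frac{r^\circ}r\ge\nu\Big(r^\circ\log\frac{r^\circ}r\Big)\ge0.$$

This is a special case of the Pythagorean inequality of Csiszár (1975).

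Now let $q_h=(1-1/n)r^\circ+1/n$, which belongs to $\mathcal D$. Since $\log(1-1/n)\ge-2/n$,

$$Ph-\log Qe^h=P\log\frac rq\le b\,(Pf_q-Pf_{q_h})+\frac2n. \tag{12}$$

Attach to $f_q$ the image of $\pi_Q$ under $h\mapsto f_{q_h}$. Apply Theorem 2, and let $\hat P$ be the distribution whose density it returns. Taking images does not increase the Kullback-Leibler divergence. Integrating (12) at $Q=\hat P$ and using (3), we get

$$\rho\big[Ph-\log\hat Pe^h\big]\le\frac{Cb\log^3n}n\big[K(\rho,\pi_{\hat P})+L\big]+\frac2n.$$

Since $L\ge\log2$, this is (4) for a suitable $C_0$. ■

### A.3 Proof of Theorem 4

As in the interactive fingerprinting attack of Steinke and Ullman (2015), each member of a population accumulates a score and is removed when the score becomes large. Two features make this work against a mechanism that sees all future queries.

First, each removal depends only on the member's own data and on the answers. Looking ahead therefore reveals nothing more about the hidden vectors of the current phase. Second, the data of each phase have a fixed Gram matrix. The mechanism cannot gain by steering towards a branch on which its sample happens to be unusually informative.

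#### A.3.1 The Population

Set

$$T=8n,\qquad N=200n,\qquad d=10^9n.$$

Let $A:\mathbb R^{2d}\to\mathbb R^d$ and $K_0\ge2$ be given by Kashin's theorem (Theorem 15). For $\|x\|\le2$, let $y(x)$ be the point of least Euclidean norm in $[-1,1]^{2d}$ with $Ay(x)=x$. Put $\varepsilon_0=1/(30K_0)$ and fix a finite $\varepsilon_0$-net $\Gamma$ of $[-1,1]$. *Rounding* means moving to a nearest point of $\Gamma$.

An *edge* is a pair $(\theta,b)$, where $b/3\in\Gamma$ and $\theta$ is the projection onto the Euclidean unit ball of a point of $A\Gamma^{2d}$. A *node* is a sequence of fewer than $T$ edges. Along a branch $(\theta_t,b_t)_{t\le T}$, we denote by $v_t$ the node formed by the first $t-1$ edges.

Independently at each node $v$, draw a uniformly random orthonormal family $u^v,e_1^v,\dots,e_N^v$ in $\mathbb R^d$. For each individual $i\le N$, put

$$x_i^v=u^v+e_i^v.$$

The score of $i$ along a branch is

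$$r_{i,t}=\sum_{s\le t}\big(\langle\theta_s,x_i^{v_s}\rangle-b_s\big),\qquad r_{i,0}=0.$$

We call $i$ *active* at $v_t$ if $|r_{i,s}|\le1$ for all $s<t$.

The *record* $z_i$ has one entry for each node. It is $z_i(v)=x_i^v$ if $i$ is active at $v$, and $z_i(v)=0$ otherwise. Whether $i$ is active at $v$, and its score if so, can be computed from the entries of $z_i$ at the strict ancestors of $v$.

Let $P$ be the uniform distribution on $z_1,\dots,z_N$, and let $\Lambda$ be its law.

#### A.3.2 The Analyst

The analyst follows a branch in $T$ phases. Phase $t$ starts at $v_t$ and has two steps.

1. Ask the $2d$ coordinates of $y(z(v_t))$. Apply $A$ to the vector of answers and project onto the unit ball. This gives $\theta_t$.
2. Ask the function equal to $\frac13\big(r_{t-1}+\langle\theta_t,z(v_t)\rangle\big)$ on records that are active at $v_t$ with score $r_{t-1}$, and equal to 0 on the others. Three times the answer gives $b_t$.

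These functions take values in $[-1,1]$, because $\|x_i^v\|=\sqrt2$. The analyst rounds each function before asking it and each answer before using it. If an answer is $\varepsilon_0$-accurate, the number used is within $3\varepsilon_0$ of the mean of the unrounded function.

There are $T(2d+1)\le Cn^2$ queries on each branch, and at most $e^{Cn^2}$ in the whole tree. To obtain a finite sample space, replace each record by the list of its values on all the rounded queries. Then $\log\log|\mathcal Z|\le Cn^2$. We prove the lower bound for a mechanism that receives more: the full records and the indices of the sampled individuals.

#### A.3.3 What the Sample Leaves Undetermined

Let $I$ be the set of sampled individuals, so that $|I|\le n$. Let $I_v$ consist of those active at $v$, and let $E_v$ be the span of $\{x_j^v:j\in I_v\}$.

**Lemma 12** *Given the sampled indices and records, the orthonormal families at different nodes are independent. The law of the family at $v$ is invariant under the orthogonal maps that fix $E_v$ pointwise.*

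**Proof** The sampled indices are independent of the families, so we may fix them. Reveal the sampled records one depth at a time.

At each depth, the sets $I_v$ are determined by what has already been revealed. The families at that depth are independent of each other and of all earlier families. At $v$ we reveal exactly $(x_j^v)_{j\in I_v}$. The conditional law of a rotation-invariant family, given these vectors, is invariant under the orthogonal maps that fix them.

Everything revealed at greater depths depends on this family only through the vectors already revealed. Later revelations therefore change neither its conditional law nor the independence. ■

Condition on the sampled indices, their records and the internal randomness of the mechanism. The whole branch $(\theta_t,b_t)_{t\le T}$ is now fixed. Write $u_t,e_{i,t},I_t,E_t$ for the objects at $v_t$, and define

$$M_{i,t}=\sum_{s\le t}\langle\theta_s,e_{i,s}\rangle,\qquad c_t=\sum_{s\le t}\big(\langle\theta_s,u_s\rangle-b_s\big),$$

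so that $r_{i,t}=c_t+M_{i,t}$. Define also

$$\xi_t=u_t-\sum_{j\in I_t}e_{j,t},\qquad W=\sum_{t\le T}\langle\theta_t,\xi_t\rangle.$$

For $j\in I_t$ we have $\langle\xi_t,u_t+e_{j,t}\rangle=0$. Hence $\xi_t$ lies in $E_t^\perp$, and $\|\xi_t\|^2=|I_t|+1$. For $i\notin I$, the unit vector $e_{i,t}$ also lies in $E_t^\perp$.

By Lemma 12, each of these vectors is uniform on a sphere of $E_t^\perp$, a space of dimension at least $d-n$. Vectors from different phases are independent. Thus $W$, and $M_{i,t}$ for $i\notin I$, are sums of independent centered variables, and

$$\mathbb EM_{i,T}^2\le\frac T{d-n}\le10^{-8},\qquad\mathbb EW^2\le10^{-8}(n+1).$$

Call $i$ *typical* if $i\notin I$ and $\max_t|M_{i,t}|\le1/100$. By Kolmogorov's inequality, each $i\notin I$ fails to be typical with probability at most $10^{-4}$. By Markov's inequality, the probability that more than $N/200$ of them fail is at most $0.02$. We also have $|I|\le N/200$. Finally, Chebyshev's inequality gives $\mathbb P(W\ge3n/2)\le10^{-8}$.

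With conditional probability at least $9/10$, therefore,

$$\text{at least }0.99N\text{ individuals are typical, and }W<3n/2. \tag{13}$$

#### A.3.4 Accurate Answers Exhaust the Sample

**Lemma 13** *Suppose that (13) holds and that all answers are $\varepsilon_0$-accurate. Then $|c_t|\le1/2$ and $\langle\theta_t,u_t\rangle\ge1/2$ for $1\le t\le T$.*

**Proof** We use induction, starting from $c_0=0$. Suppose that $|c_s|\le1/2$ for all $s<t$. Every typical individual has $|r_{i,s}|\le0.51$ for $s<t$, and so is active at $v_t$.

Let $\bar x=N^{-1}\sum_iz_i(v_t)$. At least $0.99N$ individuals are active and the $e_{i,t}$ are orthonormal, so

$$\|\bar x-u_t\|\le0.01+N^{-1/2}\le0.1.$$

The image under $A$ of the rounded answers is within $3\varepsilon_0K_0=0.1$ of $\bar x$. Projecting onto the unit ball does not increase the distance to $u_t$. Hence $\|\theta_t-u_t\|\le0.2$, which gives $\langle\theta_t,u_t\rangle\ge1/2$.

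Next put $\gamma=c_{t-1}+\langle\theta_t,u_t\rangle$, so that $|\gamma|\le3/2$. Three times the unrounded query of the second step equals $\gamma+M_{i,t}$ on a typical individual, and lies in $[-3,3]$ on every individual. Its mean is therefore within $0.01+0.01\times4.5$ of $\gamma$. The number $b_t$ is within $9\varepsilon_0\le0.15$ of this mean. Thus $|c_t|=|\gamma-b_t|\le1/2$. ■

Suppose now that (13) holds and that all answers are $\varepsilon_0$-accurate. For $j\in I$, let $\tau_j$ be the largest $t\le T$ such that $j$ is active at $v_t$. By Lemma 13,

$$M_{j,\tau_j}\le|r_{j,\tau_j-1}|+|c_{\tau_j-1}|+1\le\frac52.$$

Since $I_t=\{j\in I:\tau_j\ge t\}$, the definition of $W$ and Lemma 13 give

$$4n=\frac T2\le\sum_{t\le T}\langle\theta_t,u_t\rangle=W+\sum_{j\in I}M_{j,\tau_j}<\frac{3n}2+\frac{5n}2=4n.$$

This is a contradiction. On the event (13), some answer is therefore not $\varepsilon_0$-accurate. Removing the conditioning proves Theorem 4. ■

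## Appendix B. Additional Material

We have used the following two classical results.

**Lemma 14 (Duality for the entropy; see Audibert and Bousquet, 2007, Lemma 7)** *For a bounded measurable function $\phi$ and probability measures $\rho,\pi$,*

$$\rho\phi\le K(\rho,\pi)+\log\pi e^\phi.$$

**Theorem 15 (Kashin, 1977; see also Lyubarskii and Vershynin, 2010)** *There is a universal constant $K_0\ge2$ such that, for every $d$, some linear map $A:\mathbb R^{2d}\to\mathbb R^d$ satisfies*

$$\{x:\|x\|\le2\}\subset A\big([-1,1]^{2d}\big)\subset\{x:\|x\|\le K_0\}.$$
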